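# A short proof that Policy Iteration is exponential for PageRank Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PageRank Optimization, one chooses which of a given set of free edges to activate so as to maximize the PageRank of a target node. Hollanders, Delvenne and Jungers showed that Policy Iteration can take exponentially many steps on the variant with edge costs $+1$ and $-1$. We give a direct, self-contained proof. Our instances have $3n$ free edges, $O(n^2\log n)$ nodes and edges, and no random restarts. Started with all free edges active, Policy Iteration changes the policy exactly $2^{n+1}-2$ times. A small modification gives the same result when all costs are $+1$, which disproves a conjecture of the same authors.

## 1 Introduction

The PageRank of a webpage is the long-run fraction of time that a random walk along hyperlinks spends on it [BP98]. Someone who controls a few links, such as a webmaster, may ask which of them to keep in order to make the PageRank of a target page as large as possible [dKND08]. This is the PageRank Optimization problem (PRO).

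Since PageRank is the inverse of the expected return time, PRO can be written as a Markov Decision Process (MDP) with unit costs [CJB11]. It can therefore be solved by Howard's Policy Iteration (PI) [How60]. This algorithm is strongly polynomial under a fixed discount factor [Ye11], but not in general.

**Theorem 1** (Fearnley [Fea10]). *For every $n$, there is a total-cost MDP with $O(n)$ states and $\Theta(n^2)$ actions on which PI, from a suitable initial policy, takes at least $2^n$ iterations.*

Hollanders, Delvenne and Jungers [HDJ12, Theorem 2] transferred this bound to $\pm1$-PRO, the variant of PRO in which edges cost $+1$ or $-1$. Their proof simulates Fearnley's actions approximately by free edges, controls the resulting perturbation, and replaces probabilities and costs by gadgets of polynomial size. For PRO itself, they conjectured that the number of iterations is polynomial in the number of free edges [HDJ11, Conjecture 1].

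Other exponential examples for PI have appeared since. Christ and Yannakakis [CY22] gave one for the reachability objective, by adding gadgets to a new binary counter. Zhong and Ye [ZY26] gave one for deterministic discounted MDPs with at most two actions per state. Their counter has sixteen two-action states per bit and takes five iterations per increment. Neither example is a PRO instance.

In this note, we prove the theorem of [HDJ12] without using any earlier lower bound. We build a counter directly in PRO, with three free edges per bit and two iterations per increment. Its analysis rests on two exact equations and needs no perturbation argument (Section 2). We then remove the negative costs, which disproves the conjecture (Section 3).

Several ingredients are borrowed. Counting with cycles whose benefit stays hidden until they close is the method of Friedmann [Fri11a] and Fearnley [Fea10]. A random node with a rare exit and two controlled nodes returning to it appears in [Fri11b]. Producing small probabilities from fair coins is standard; see [Con92]. What shortens the proof is that a single quantity, the difference between the values of two nodes, both delays the high bits and resets the low ones.

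## 2 Three free edges per bit make PI exponential on ±1-PRO

An instance of $\pm1$-PRO consists of a directed graph, a target node $\tau$, and a cost $c(v,w)\in\{+1,-1\}$ on each edge. Every edge is either *fixed* or *free*.

1. A *policy* declares each free edge active or inactive.
2. The walk leaves each node along one of its fixed or active edges, chosen uniformly. There are no random restarts.

The goal is to minimize the expected cost of returning from $\tau$ to $\tau$. PRO is the case where all costs are $+1$.

Given a policy, let $\varphi(v)$ be the expected cost of reaching $\tau$ from $v$, with $\varphi(\tau)=0$. An iteration of PI updates all free edges simultaneously: $(v,w)$ is made active if $c(v,w)+\varphi(w)<\varphi(v)$, and inactive if the reverse strict inequality holds [CJB11, HDJ11]. The algorithm stops when nothing changes.

In our instances, a node $v$ with a free edge $(v,w)$ has exactly one other outgoing edge $(v,w')$, which is fixed. The test is then equivalent to

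$$c(v,w)+\varphi(w)<c(v,w')+\varphi(w'), \tag{1}$$

because $\varphi(v)$ is either the right-hand side of (1) or the mean of its two sides. This is also Howard's greedy choice between the two actions at $v$. No tie will occur, so the tie-breaking rule is irrelevant.

**Theorem 2.** *For every $n\ge1$, there is an instance of $\pm1$-PRO with $3n$ free edges and $O(n^2\log n)$ nodes and edges on which PI, started with all free edges active, changes the policy exactly $2^{n+1}-2$ times.*

The bound is exponential in the sense provided by the reduction of [HDJ12]: at least $2^n$ iterations on an instance of size polynomial in $n$. Explicitly, it is $\Omega(2^{f/3})$ in the number $f$ of free edges, and $2^{\Omega(\sqrt{N/\log N})}$ in the total number $N$ of nodes and edges. For comparison, Fearnley's example has $\Theta(n^2)$ actions before any gadget is inserted.

### The graph

We use one gadget. Given nodes $v,w$ and $\delta=2^{-m}$ with $m\ge1$, a *ladder* is a path of $m$ new nodes leading to $w$, in which each new node also has an edge to $v$. All these edges are fixed. We write $[v,w;\delta]$ for the first node of the path. A walk started there leaves the ladder at $w$ with probability $\delta$, and at $v$ otherwise.

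Let $M$ be the smallest power of two greater than $6n+6$. The graph $G_n$ has four global nodes $\tau,z,a,b$. For each *level* $j=1,\dots,n$, it has four nodes $u_j,p_j,q_j,r_j$ and three ladders, with first nodes

$$h_j=[b,\tau;M^{j-n-1}],\qquad s_j=[b,\tau;M^{-j-n-1}],\qquad \ell_j=[u_j,h_j;\tfrac12M^{-2j}].$$

The other edges are as follows.

| Node | Fixed edges to | Free edge to |
|---|---|---|
| $\tau$ | $b$ | |
| $z$ | $\tau$ | |
| $a$ | $z,p_1,\dots,p_n$ | |
| $b$ | $z,r_1,\dots,r_n$ | |
| $u_j$ | $p_j,q_j,\ell_j$ | |
| $p_j$ | $u_j$ | $a$ |
| $q_j$ | $u_j$ | $b$ |
| $r_j$ | $u_j$ | $s_j$ |

Each of the $3n$ ladders has length $O(n\log n)$, so $G_n$ has $O(n^2\log n)$ nodes and edges. Every node has a path of fixed edges to $\tau$. Hence the walk reaches $\tau$ in finite expected time under every policy.

Give cost $1$ to the edge $(z,\tau)$ and cost $0$ to all others. To obtain an instance of $\pm1$-PRO, subdivide each edge of cost $0$ into an edge of cost $+1$ followed by a fixed edge of cost $-1$, the first being free exactly when the original edge is. This changes neither $\varphi$ on the nodes of $G_n$ nor the two sides of (1). We may therefore work with $G_n$, where $\varphi(v)$ is the probability of visiting $z$ before $\tau$.

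### Two equations

Fix a policy. The *state* of level $j$ is the word $\alpha_j\beta_j\gamma_j\in\{0,1\}^3$ recording whether the free edges at $p_j,q_j,r_j$ are active. Since $\varphi(b)>0$, we can define the *score*

$$\psi(v)=M^{n+1}\Bigl(1-\frac{\varphi(v)}{\varphi(b)}\Bigr).$$

A higher score means a lower cost, and the score of any node other than $z,\tau$ is the mean score of its current successors. From $\psi(b)=0$ and $\psi(\tau)=M^{n+1}$ we get $\psi(h_j)=M^j$ and $\psi(s_j)=M^{-j}$, whatever the policy.

Put $x=\psi(a)$ and $y_j=\psi(u_j)$. By (1), the next state of level $j$ is given by

$$\alpha_j'=\mathbf 1[\,y_j<x\,],\qquad \beta_j'=\mathbf 1[\,y_j<0\,],\qquad \gamma_j'=\mathbf 1[\,y_j<M^{-j}\,]. \tag{2}$$

To compute $x$ and $y_j$, note that

$$\begin{aligned}
\psi(p_j)-y_j&=\tfrac12\alpha_j(x-y_j), &\qquad \psi(q_j)-y_j&=-\tfrac12\beta_jy_j,\\
\psi(\ell_j)-y_j&=\tfrac12M^{-2j}(M^j-y_j), & \psi(r_j)-y_j&=\tfrac12\gamma_j(M^{-j}-y_j).
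\end{aligned}$$

The differences for $p_j,q_j,\ell_j$ sum to zero, since these are the successors of $u_j$. Thus

$$y_j=\frac{\alpha_jx+M^{-j}}{\alpha_j+\beta_j+M^{-2j}}. \tag{3}$$

In particular, $y_j=M^j$ whenever $\alpha_j=\beta_j=0$. Next, subtracting the mean-value equation at $b$ from the one at $a$ cancels $\psi(z)$ and gives

$$(2n+2)\,x=\sum_{j=1}^n\Bigl(\alpha_j(x-y_j)+\gamma_j(y_j-M^{-j})\Bigr). \tag{4}$$

### Counting

Let $Z\subseteq\{1,\dots,n\}$. Suppose that $\alpha_j=1$ for every $j\in Z$ and that all other levels are in state $000$. We then say that the policy *encodes* the integer $\sum_{j\notin Z}2^{j-1}$, so that $Z$ is its set of zero bits.

Each increment has two steps. First $x$ is slightly negative, which singles out the lowest zero bit. Then $x$ is large and positive, which resets the bits below it.

**Lemma 3.** *If a policy encodes $t<2^n-1$, then two iterations of PI lead, without ties, to a policy that encodes $t+1$.*

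*Proof.* Let $k=\min Z$.

**First iteration.** Levels outside $Z$ contribute nothing to (4). For $j\in Z$, equation (3) reads $y_j=\rho_j(x+M^{-j})$ with $\frac13<\rho_j<1$. The $j$-th term of (4) is therefore

$$x-M^{-j}\quad\text{if }\gamma_j=1,\qquad\qquad (1-\rho_j)x-\rho_jM^{-j}\quad\text{if }\gamma_j=0.$$

Both have the form $\lambda_jx-\mu_jM^{-j}$ with $0\le\lambda_j\le1$ and $\frac13\le\mu_j\le1$. Hence

$$-x=\frac{\sum_{j\in Z}\mu_jM^{-j}}{2n+2-\sum_{j\in Z}\lambda_j}.$$

The numerator lies in $[\frac13M^{-k},\,nM^{-k}]$ and the denominator in $[n+2,\,2n+2]$. Since $M>6n+6$,

$$M^{-k-1}<-x<M^{-k}. \tag{5}$$

Now apply (2).

- If $j\notin Z$, then $y_j=M^j$ exceeds $x$, $0$ and $M^{-j}$. The level stays in state $000$.
- If $j\in Z$, then $x<0$ gives $x<\rho_j(x+M^{-j})=y_j<M^{-j}$. By (5), $y_j$ is positive for $j=k$ and negative for $j>k$. So level $k$ moves to $001$, and the other levels of $Z$ move to $011$.

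**Second iteration.** Let $x$ and $y_j$ now refer to this new policy. By (3), we have $0<y_j<M^{-j}$ for $j\in Z\setminus\{k\}$, and $y_j=M^j$ for all other $j$. Equation (4) becomes

$$(2n+2)\,x=\sum_{j\in Z}(y_j-M^{-j})=M^k-\varepsilon,\qquad\text{where } 0<\varepsilon\le n/M<1.$$

Since $M^k-\varepsilon>M^k/2$ and $M>4n+4$, we obtain

$$M^{k-1}<x<M^k. \tag{6}$$

Apply (2) again.

- If $j\in Z\setminus\{k\}$, then $0<y_j<M^{-j}<x$. The level moves to $101$.
- For every other $j$, we have $y_j=M^j$. By (6), the level moves to $100$ if $j<k$, and to $000$ if $j\ge k$.

The resulting policy encodes the integer whose set of zero bits is $(Z\setminus\{k\})\cup\{1,\dots,k-1\}$. This integer is $t+1$. ∎

*Proof of Theorem 2.* The policy with all free edges active encodes $0$. By Lemma 3, after $2(2^n-1)$ changes of policy, PI reaches the policy that encodes $2^n-1$. There every level is in state $000$, so $x=0$ and $y_j=M^j$ for all $j$. Rule (2) changes nothing, again without ties, and PI stops. ∎

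For example, when $n=2$ the states of levels $1$ and $2$ are successively

$$(111,111),\ (001,011),\ (000,101),\ (000,001),\ (100,000),\ (001,000),\ (000,000).$$

## 3 Are the negative costs needed?

They are not. We used them only to simulate zero costs. We can instead make the passage from $z$ to $\tau$ so slow that the duration of the rest of the walk does not affect any decision.

**Theorem 4.** *For every $n\ge1$, there is an instance of PRO (all costs $+1$, no random restarts) with $3n$ free edges and $O(n^2\log n)$ nodes and edges on which PI, started with all free edges active, changes the policy exactly $2^{n+1}-2$ times.*

*Proof.* Take $G_n$ without subdivisions, and let $E$ be its number of edges. Redirect the edge $(z,\tau)$ to a new ladder $[z,\tau;4^{-E}]$, which adds $2E$ nodes, and give every edge cost $+1$. The expected time $D$ from $z$ to $\tau$ does not depend on the policy. It is at least $4^E$, the expected number of attempts at this ladder.

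Fix a policy. Let $\varphi(v)$ still denote the probability of visiting $z$ before $\tau$, and let $T(v)$ be the expected time to reach $\{z,\tau\}$. In the new instance, the expected cost from a node $v$ of $G_n$ is

$$\Phi(v)=T(v)+D\,\varphi(v).$$

Let $W$ be the set of nodes of $G_n$ other than $z,\tau$. All comparisons made by PI in Section 2 were strict and between nodes of $W$. So it suffices to show that $\varphi(v)<\varphi(w)$ implies $\Phi(v)<\Phi(w)$ for $v,w\in W$.

Let $d_i$ be the out-degree of node $i$ under the policy. Both $\varphi$ and $T$ solve a system

$$d_i\,\xi(i)-\sum_{j\in W:\ i\to j}\xi(j)=g_i\qquad(i\in W),$$

with $g_i\in\{0,1\}$ for $\varphi$ and $g_i=d_i$ for $T$. The matrix of this system has integer entries, and it is invertible because the walk leaves $W$ almost surely. Let $\Delta$ be the absolute value of its determinant.

By Cramer's rule, $\Delta\varphi$ is integer-valued. Likewise, $\Delta T(v)$ is the absolute value of a determinant whose $i$-th row has $\ell_1$-norm at most $3d_i\le3^{d_i}$. Bounding the determinant by the product of these norms gives $0\le\Delta T(v)\le3^E$. Therefore $\varphi(v)<\varphi(w)$ implies

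$$\Delta\bigl(\Phi(w)-\Phi(v)\bigr)\ge D-3^E>0.\qquad∎$$

Theorem 4 disproves Conjecture 1 of [HDJ11]. It is consistent with the two polynomial cases of [HDJ12]. These require either a fixed positive restart ("zapping") probability, or that all free edges leave the target or one other given node.
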